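# The Minimal Coupling Gain of an Output-Based Distributed Adaptive Observer for an Uncertain Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how strongly the followers must be coupled for the output-based distributed adaptive observer of Wang and Meng to learn a leader made of $l$ sinusoids. The follower graph is undirected, the followers share one filter polynomial and one constant gain, and convergence is required for all nonzero amplitudes and all initial conditions. Let $\bar\omega$ bound the frequencies and let $\lambda_1$ be the smallest eigenvalue of the grounded Laplacian. The infimum of the gain over all filters equals $\frac{2}{\pi}\ln(1+\sqrt2)\,l\bar\omega/\lambda_1$, up to an additive error of at most $\frac32\bar\omega/\lambda_1$. The sufficient condition given with the observer grows exponentially in $l$. If each frequency has its own band, the minimal gain is a sum of explicit costs, one per band, up to an error logarithmic in $l$. One spectral factorization gives a filter that attains these upper bounds.

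**Index Terms:** Adaptive observer, Bode integral, coupling gain, frequency estimation, multi-agent systems.

## I. Introduction

Distributed observers let a group of followers reconstruct a leader that few of them can measure. Early designs give the leader's system matrix to all followers [2] or to the leader's children [3]. Later work treats a leader with unknown frequencies [4]–[6]. When full state estimates are exchanged over an undirected graph, every positive coupling gain works [4]. A sufficiently large gain extends this to directed graphs on compact sets of data [5].

Wang and Meng [1] reduced the exchanged information to one scalar, and their followers need not know which neighbor is the leader. Their observer is derived from the centralized estimator of Marino and Tomei [7], which requires no bound on the frequencies. The distributed version assumes a bound $\bar\omega$. Whatever filters are chosen, its gain condition implies

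$$\mu>\frac12\sum_{k=0}^{l}\binom lk^2\bar\omega^{4k}.\tag{1}$$

For ten tones below $1$ rad/s, the right-hand side is $92378$. Adaptive internal model regulators likewise use a gain above some threshold [8], [9]. We know of no lower bound that describes how such a threshold must grow with the number of tones.

We therefore ask how much coupling each unknown tone costs when the filter of [1] is chosen as well as possible. The filter is common to all followers, the gain is constant, and convergence must hold for all amplitudes and initial conditions. Observers with adaptive coupling gains and block identification schemes such as [10] are outside this question.

The note makes four contributions. First, it gives a sufficient frequency-domain condition and two conditions that are necessary for convergence of the nonlinear observer. Second, it shows that each tone costs $0.5611\ldots\times\bar\omega/\lambda_1$, with a total error that does not grow with $l$. In particular, the frequency bound is superfluous for one tone and indispensable for two or more. Third, it finds the cost of an arbitrary frequency band and shows that these costs add, up to an error of order $\ln l$. That order cannot be improved. Last, it shows that when all tones range over $(0,\bar\omega)$, individual filters cannot beat our lower bound in any positive-real argument, including that of [1].

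The tools are classical. The sufficient condition is a robust positive realness condition of the kind studied in [11]. The pairing of a logarithmic integral with a spectral factorization comes from Bode [12] and Fano [13].

Section II states the problem and Section III constructs the filter. The bounds are proved in Section IV. Section V revisits the example of [1], and Section VI concludes.

## II. Problem Formulation

### A. Multi-agent Network

Node $0$ is the leader and nodes $1,\dots,N$ are followers. Follower $i$ has neighbor set $\bar{\mathcal N}_i$. The graph among the followers is undirected, and every follower is reachable from the leader. Deleting the leader's row and column from the Laplacian gives a symmetric positive definite matrix $H$ [2]. Its smallest eigenvalue is $\lambda_1$.

### B. Leader Dynamics

The leader's signal is

$$y_0(t)=\sum_{k=1}^l\varphi_k\sin(\omega_kt+\psi_k).\tag{2}$$

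The amplitudes are arbitrary and nonzero, and the phases are arbitrary. The frequencies are distinct, with $\omega_k\in(\alpha_k,\beta_k)$ for known $0\le\alpha_k<\beta_k$. Put $\bar\omega=\max_k\beta_k$. The setting of [1], in which every band is $(0,\bar\omega)$, is called the *common band case*.

The unknown parameter $\theta=\mathrm{col}(\theta_1,\dots,\theta_l)$ is defined by

$$p(s)=\prod_{k=1}^l(s^2+\omega_k^2)=s^{2l}+\theta_1s^{2l-2}+\dots+\theta_l .$$

Let $\mathcal P$ be the set of these polynomials as each $\omega_k$ ranges over the closed band $[\alpha_k,\beta_k]$.

### C. Observer Dynamics

A *filter* is a real Hurwitz polynomial $a(s)=s^{2l-1}+a_1s^{2l-2}+\dots+a_{2l-1}$. With $\hat y_0=y_0$ and $z_i=\sum_{h\in\bar{\mathcal N}_i}(\hat y_h-\hat y_i)$, the observer of [1] is

$$\begin{aligned}
\dot{\hat\eta}_i&=A\hat\eta_i+B\hat y_i,\qquad \dot{\hat\chi}_i=A^T\hat\chi_i+E\hat y_i,\qquad \dot{\hat\theta}_i=\kappa F\hat\chi_iz_i,\\
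\dot{\hat y}_i&=E^T\hat\eta_i+a_1\hat y_i+\hat\chi_i^TF^T\hat\theta_i+\mu z_i .
\end{aligned}\tag{3}$$

Here $A$ is the companion matrix with first column $-\mathrm{col}(a_1,\dots,a_{2l-1})$ and ones on the superdiagonal. The entries of $B$ are $B_k=a_{k+1}-a_1a_k$, with $a_{2l}=0$. Further, $E=\mathrm{col}(1,0,\dots,0)$ and $F\chi=-\mathrm{col}(\chi_1,\chi_3,\dots,\chi_{2l-1})$. The gains $\mu$ and $\kappa$ are positive.

### D. Objective

Call $(a,\mu,\kappa)$ *admissible* if, for every leader (2) and every initial state, the solution of (3) exists for all $t\ge0$ and satisfies $\hat y_i-y_0\to0$ and $\hat\theta_i\to\theta$ for all $i$.

**Problem 1.** Determine
$$\mu^*=\inf\{\mu:\ (a,\mu,\kappa)\text{ is admissible for some }a\text{ and }\kappa\},$$
and construct a filter that nearly attains it.

**Remark 1.** The analysis of the tracking controller in [1] uses only these two limits. An admissible triple therefore also solves the consensus and estimation problem posed there.

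## III. Filter Design

### A. Cost of a Frequency Band

Let $q(s)=s^n+q_1s^{n-1}+\cdots$ be a real polynomial with no root in $\mathrm{Re}\,s>0$. Integrating root by root gives Bode's identity

$$\frac1\pi\int_0^\infty\ln\frac{|q(j\omega)|}{\omega^n}\,d\omega=\frac{q_1}2 .\tag{4}$$

Define

$$M_k(\omega)=\max\{|\omega^2-\alpha_k^2|,\,|\omega^2-\beta_k^2|\},\qquad M(\omega)=\prod_kM_k(\omega)=\max_{p\in\mathcal P}|p(j\omega)|.$$

The *cost* of band $k$ is

$$c_k=\frac1\pi\int_0^\infty\ln\frac{M_k(\omega)}{\omega^2}\,d\omega=\frac1\pi\int_0^{\gamma_k}\ln\frac{\beta_k^2-\omega^2}{|\alpha_k^2-\omega^2|}\,d\omega,\tag{5}$$

where $\gamma_k^2=(\alpha_k^2+\beta_k^2)/2$. The second equality follows from (4) for $s^2+\alpha_k^2$, since $M_k=\omega^2-\alpha_k^2$ for $\omega\ge\gamma_k$. Integration gives

$$c_k=\frac1\pi\left(\beta_k\ln\frac{\beta_k+\gamma_k}{\beta_k-\gamma_k}-\alpha_k\ln\frac{\gamma_k+\alpha_k}{\gamma_k-\alpha_k}\right).$$

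The cost increases when the band is enlarged. For the band $(0,\bar\omega)$ it equals $c_*\bar\omega$, where

$$c_*=\frac2\pi\ln(1+\sqrt2)\approx0.5611 .$$

### B. Spectral Factor Filter

Take $\bar\omega=1$. For other values, divide the bands by $\bar\omega$, carry out the construction, and use $\bar\omega^{2l-1}a(s/\bar\omega)$.

The points $\gamma_k$ cut $[0,\infty)$ into $J\le l+1$ intervals. On each of them, one choice of band endpoints attains all the maxima $M_k$. This gives $p_0,\dots,p_{J-1}\in\mathcal P$ with $M=\max_h|p_h(j\omega)|$. The polynomial $p_0=\prod_k(s^2+\alpha_k^2)$ belongs to the unbounded interval, so $M=|p_0(j\omega)|$ for $\omega\ge1$.

Let $n$ be the least integer with $16^n\ge8J$. Then $1\le n\le l$. Let $\check p_h$ be $p_h$ with its first $n$ quadratic factors deleted, so that

$$\max_h|\check p_h(j\omega)|=\check M(\omega):=\prod_{k>n}M_k(\omega)>0 .$$

Let $d(s)=s^{2l}+d_1s^{2l-1}+\cdots$ be the Hurwitz spectral factor defined by

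$$|d(j\omega)|^2=p_0(j\omega)^2+8\sum_{h=0}^{J-1}\check p_h(j\omega)^2 .\tag{6}$$

The proposed filter is

$$a(s)=\frac{d(s)-p_0(s)}{d_1}.\tag{7}$$

In the common band case, $J=2$ and $n=1$, and (6) reads

$$|d(j\omega)|^2=\omega^{4l}+8\omega^{4l-4}+8(1-\omega^2)^{2l-2}.$$

## IV. Minimal Gain Analysis

Throughout this section, $m=\mu\lambda_1$.

### A. Convergence Analysis

Let $\eta$ and $\chi$ be the steady-state responses of the first two equations of (3) to $y_0$, and put $\phi=F\chi$. Write $\tilde y_i=\hat y_i-y_0$, $\tilde\theta_i=\hat\theta_i-\theta$ and $\xi_i=\mathrm{col}(\hat\eta_i-\eta,\hat\chi_i-\chi)$. Set

$$\mathcal A=\mathrm{blkdiag}(A,A^T),\qquad\mathcal B=\mathrm{col}(B,E),\qquad\mathcal C=[E^T,\ \theta^TF].$$

Since $(sI-A^T)^{-1}E=\mathrm{col}(s^{2l-2},\dots,s,1)/a(s)$, we have $E^T(sI-A)^{-1}B=s-a_1-s^{2l}/a(s)$. Hence

$$G(s):=a_1+\mathcal C(sI-\mathcal A)^{-1}\mathcal B=s-\frac{p(s)}{a(s)} .\tag{8}$$

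In particular $G(\pm j\omega_k)=\pm j\omega_k$, so $\dot y_0=E^T\eta+a_1y_0+\phi^T\theta$. Subtracting this from (3) gives the error system

$$\begin{aligned}
\dot\xi_i&=\mathcal A\xi_i+\mathcal B\tilde y_i,\qquad\dot{\tilde\theta}_i=-\kappa F\hat\chi_i(H\tilde y)_i,\\
\dot{\tilde y}_i&=\mathcal C\xi_i+a_1\tilde y_i-\mu(H\tilde y)_i+(F\hat\chi_i)^T\tilde\theta_i .
\end{aligned}\tag{9}$$

**Lemma 1.** *The triple $(a,\mu,\kappa)$ is admissible for every $\kappa>0$ if*

$$m>m_0(a):=\sup_{p\in\mathcal P,\ \omega\in\mathbb R}\left(-\mathrm{Re}\,\frac{p(j\omega)}{a(j\omega)}\right).\tag{10}$$

*Proof.* Let $w=H^{1/2}\tilde y$ and $V=\frac12|w|^2+\frac1{2\kappa}|\tilde\theta|^2$. The terms containing $\tilde\theta$ cancel in $\dot V$. Because the filter is common, the remaining terms give

$$\dot V\le w^T(Gw+f)-m|w|^2 .$$

Here $Gw$ is the componentwise zero-state response of (8), and $f$ is an exponentially decaying function determined by $\xi(0)$.

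By (8), $\mathrm{Re}\,G(j\omega)\le m_0$. Apply Parseval's identity to $w$ truncated at any time $T$ in the interval of existence. This yields

$$V(T)+(m-m_0)\|w\|_{L_2[0,T]}^2\le V(0)+\|f\|_{L_2}\|w\|_{L_2[0,T]} .$$

Thus $V$ is bounded. Since $\mathcal A$ is Hurwitz, $\xi$ is bounded too. The solution therefore exists for all time, and $\tilde y\in L_2$.

By (9), $\dot{\tilde y}$ and $\ddot{\tilde y}$ are bounded. Barbalat's lemma gives $\tilde y\to0$ and then $\dot{\tilde y}\to0$. It follows from (9) that $\xi_i\to0$, $\dot{\tilde\theta}_i\to0$ and $\phi^T\tilde\theta_i\to0$.

The $k$th tone contributes to $\phi$ a nonzero sinusoid times the vector $\mathrm{col}((-\omega_k^2)^{l-1},\dots,-\omega_k^2,1)$. These vectors form a nonsingular Vandermonde matrix, so $\phi$ is persistently exciting. For a bounded persistently exciting $\phi$, the limits $\dot g\to0$ and $\phi^Tg\to0$ imply $g\to0$ [14, Lemma 2.4]. Hence $\tilde\theta_i\to0$. ∎

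### B. Instability Analysis

Weak leaders and strong leaders impose different restrictions on the gain.

**Lemma 2.** *If $(a,\mu,\kappa)$ is admissible, then*

1. *for every $p\in\mathcal P$, the polynomial $p+ma$ has no root in $\mathrm{Re}\,s>0$;*
2. *$a_1\le m$.*

*Proof.* Choose distinct rational frequencies in the open bands. Then (9) is periodic, with a period $T$ that does not depend on the amplitudes or phases.

Suppose that its linearization at the origin has a Floquet multiplier of modulus greater than one. The period map is a smooth local diffeomorphism fixing the origin. By the center-stable manifold theorem [15, Theorem III.7], the points whose forward orbits stay in a small neighborhood of the origin lie on a $C^1$ disk of positive codimension. Every orbit converging to the origin eventually enters this disk. The initial states of such orbits therefore lie in a countable union of null sets. Admissibility would force every solution of (9) to tend to zero, a contradiction.

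It thus suffices to find such a multiplier when either condition fails. The multipliers depend continuously on the amplitudes, so we may set some amplitudes to zero and perturb them afterwards.

The linearization decouples along the eigenvectors of $H$. Its $\lambda_1$ component is

$$\dot\xi=\mathcal A\xi+\mathcal By,\qquad\dot y=\mathcal C\xi+(a_1-m)y+\phi^T\vartheta,\qquad\dot\vartheta=-\kappa\lambda_1\phi y .\tag{11}$$

Suppose condition 1 fails. By continuity of roots, it fails for some distinct rational frequencies in the open bands. Set all amplitudes to zero. Then (11) is time invariant. By (8), a root of $p+ma$ in $\mathrm{Re}\,s>0$ solves $s-G(s)+m=0$, so it is an eigenvalue of (11). This gives the required multiplier.

Suppose next that $a_1>m$, and keep only the first tone. Given $\rho>0$, choose its amplitude and phase so that

$$\sqrt{\kappa\lambda_1}\,\phi(t)=\rho\,\omega_1\cos(\omega_1t)\,u,$$

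where $u$ is a fixed unit vector. The subspace on which $\vartheta$ is parallel to $u$ is invariant. On it, put

$$\sigma(t)=\rho\sin\omega_1t,\qquad\zeta=e^{j\sigma}\Big(y+j\,\frac{u^T\vartheta}{\sqrt{\kappa\lambda_1}}\Big).$$

Then (11) becomes

$$\dot\zeta=\frac{a_1-m}2\big(\zeta+e^{2j\sigma}\bar\zeta\big)+e^{j\sigma}\mathcal C\xi,\qquad\dot\xi=\mathcal A\xi+\mathcal B\,\mathrm{Re}(e^{-j\sigma}\zeta).$$

In real coordinates, the transition matrix solves $\dot X=(A_0+A_\rho(t))X$, where $A_0=\mathrm{blkdiag}(\frac{a_1-m}2I_2,\mathcal A)$. The matrix $A_\rho$ is bounded independently of $\rho$, so $X$ and $\dot X$ are bounded on $[0,T]$ independently of $\rho$.

Apply the Riemann–Lebesgue lemma on the intervals where $\sin\omega_1t$ is monotone. It shows that $\int_0^tA_\rho\,d\tau\to0$ as $\rho\to\infty$, and equicontinuity makes this uniform on $[0,T]$. Integration by parts then gives $\int_0^tA_\rho X\,d\tau\to0$ uniformly. By Gronwall's inequality, $X(T)\to e^{A_0T}$.

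Since $\sigma(0)=\sigma(T)=0$, the eigenvalues of $X(T)$ are multipliers of (11). Two of them approach $e^{(a_1-m)T/2}>1$. ∎

For a single tone, the two lemmas give the exact threshold.

**Theorem 1.** *Let $l=1$ and $a(s)=s+a_1$. For any band and any $\kappa>0$, the triple $(a,\mu,\kappa)$ is admissible if $\mu\lambda_1>a_1$ and is not admissible if $\mu\lambda_1<a_1$. In particular, no frequency bound is needed, and $\mu^*=0$.*

*Proof.* We have $-\mathrm{Re}\,(p/a)(j\omega)=a_1(\omega^2-\theta_1)/(\omega^2+a_1^2)\le a_1$. Apply Lemmas 1 and 2. ∎

The conditions in Lemmas 1 and 2 are unchanged when the bands and $m$ are multiplied by $\omega_0>0$ and $a(s)$ is replaced by $\omega_0^{2l-1}a(s/\omega_0)$. **In Subsections C and D we therefore take $\bar\omega=1$.** Polynomials written without an argument are evaluated at $j\omega$ when the imaginary axis is under discussion.

### C. Upper Bound Analysis

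**Lemma 3.** *The polynomial (7) is a filter, and*

$$m_0(a)\le\frac{d_1}2\le\sum_{k>n}c_k+\sqrt2\,n .$$

*Proof.* Since $p_0$ is even, $a$ is monic of degree $2l-1$. By (6), $|p_0/d|<1$ on the imaginary axis. The maximum principle extends this strict inequality to $\mathrm{Re}\,s\ge0$. Hence $a$ is Hurwitz. On the axis,

$$\mathrm{Re}\,\frac{p_0}a+\frac{d_1}2=\frac{d_1}2\,\mathrm{Re}\,\frac{d+p_0}{d-p_0}>0 .$$

Let $p\in\mathcal P$. If $|\omega|\ge1$, then $p(j\omega)=\tau p_0(j\omega)$ for some $\tau\in[0,1]$. Thus $\mathrm{Re}\,(p/a)\ge-d_1/2$.

If $|\omega|\le1$, then every $M_k\le1$, so $\check M\ge M$. Therefore

$$|d|^2\ge p_0^2+8M^2\ge(|p_0|+2M)^2 .$$

This gives $|d-p_0|\ge2M$ and $|p/a|\le d_1/2$, which proves the first inequality.

For the second, use $8J\le16^n$ and $\check M\ge|\check p_0|$ to obtain

$$\frac{|d|^2}{p_0^2}\le1+\frac{16^n\check M^2}{p_0^2}\le\prod_{k>n}\frac{M_k^2}{(\omega^2-\alpha_k^2)^2}\ \prod_{k\le n}\left(1+\frac{16}{(\omega^2-\alpha_k^2)^2}\right).$$

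Apply $\frac1\pi\int_0^\infty\ln(\cdot)\,d\omega$ to both sides. By (4), the left side gives $d_1$. Each factor with $k>n$ gives $2c_k$.

For $k\le n$, we have $(\omega^2-\alpha_k^2)^2+16=|q(j\omega)|^2$, where $q=s^2+q_1s+q_2$ with $q_2=\sqrt{16+\alpha_k^4}$ and $q_1=\sqrt{2q_2-2\alpha_k^2}$. Such a factor gives $q_1\le2\sqrt2$. ∎

### D. Lower Bound Analysis

Fix a filter $a$ and a number $m$ that satisfy the two conditions of Lemma 2. Split $a=a_e+a_o$ into its even and odd parts. By the Hermite–Biehler theorem [16, Ch. XV],

$$a_o(s)=s\prod_{k=1}^{l-1}(s^2+\nu_k),\qquad0=:\nu_0<\nu_1<\dots<\nu_{l-1}.$$

For a real even polynomial $f=f_0s^{2l}+f_1s^{2l-2}+\cdots$, partial fractions give

$$\frac{f}{a_o}=f_0s+\sum_{k=0}^{l-1}\frac{r_k(f)\,s}{s^2+\nu_k},\qquad r_k(f)=\frac{f(j\sqrt{\nu_k})}{\prod_{i\ne k}(\nu_i-\nu_k)} .\tag{12}$$

Expansion at infinity shows that

$$\sum_kr_k(f)=f_1-f_0\sum_k\nu_k .\tag{13}$$

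**Lemma 4.** *For all $k$ and all $p\in\mathcal P$, we have $r_k(a_e)\ge0$ and $r_k(p+ma_e)\ge0$. Suppose further that $f=-gs^{2l-2}+\cdots$ is real and even, and that for each $\omega$ there are $\tau\in[0,1]$ and $p\in\mathcal P$ with $f(j\omega)=\tau p(j\omega)$. Then $m^2\ge g$.*

*Proof.* If a real polynomial $q$ has no root in $\mathrm{Re}\,s>0$, then $|q(-s)|\le|q(s)|$ there. Equivalently, $\mathrm{Re}(q_e\bar q_o)\ge0$ there. So $q_e/q_o$ has nonnegative real part in that half-plane, and its residues at simple imaginary poles are nonnegative. Taking $q=a$ and $q=p+ma$ proves the first claim.

Now choose $\tau$ and $p$ for $\omega=\sqrt{\nu_k}$. By (12),

$$r_k(f+ma_e)=\tau\,r_k(p+ma_e)+(1-\tau)\,m\,r_k(a_e)\ge0 .$$

Summing over $k$ and using (13) gives $ma_1\ge g$. Finally, $a_1\le m$. ∎

**Lemma 5.** *In the common band case, write $l=2k+2+\epsilon$ with $k\ge0$ and $\epsilon\in\{0,1\}$. Then $m\ge2kc_*+0.27$.*

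*Proof.* Put $x=\omega^2$ and $S=\max\{x,|1-x|\}=|x-\frac12|+\frac12$. Let $b(s)=s^{2k+2}+b_1s^{2k+1}+\cdots$ be the Hurwitz polynomial with

$$|b(j\omega)|^2=x^{2k}\left(x-\tfrac12\right)^2+\tfrac14(1-x)^{2k}.$$

Since $(x-\frac12)^2+\frac14\le S^2$, we have $|b|^2\le S^{2k+2}$. Let $b_o$ be the odd part of $b$, and define

$$f(s)=-s^{2\epsilon}b_o(s)^2=-b_1^2s^{2l-2}+\cdots .$$

At each $\omega$, one of the polynomials $s^{2l}$ and $s^{2\epsilon}(s^2+1)^{2k+2}$ takes the value $(-x)^\epsilon S^{2k+2}$. Both lie in $\mathcal P$. For that polynomial $p$,

$$f(j\omega)=\tau p(j\omega),\qquad0\le\tau=\frac{|b_o|^2}{S^{2k+2}}\le\left|\frac{b_o}{b}\right|^2\le1 .\tag{14}$$

Lemma 4 gives $m\ge b_1$.

To estimate $b_1$, keep only the second term of $|b|^2$ for $x<\frac12$, and only the first for $x>\frac12$. By (4) and (5),

$$\begin{aligned}
b_1&\ge2kc_*+\frac1\pi\int_0^{1/\sqrt2}\ln\frac1{4\omega^4}\,d\omega+\frac2\pi\int_{1/\sqrt2}^\infty\ln\Big(1-\frac1{2\omega^2}\Big)d\omega\\
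&=2kc_*+\frac{4-4\ln2}{\pi\sqrt2}>2kc_*+0.27 .\qquad\blacksquare
\end{aligned}$$

**Lemma 6.** *For arbitrary bands, $m\ge\sum_kc_k-2-\ln(l+1)$.*

*Proof.* Since $\sum_kc_k\le l$, we may assume $m\le l$. Put $m'=m+1$ and, for $p\in\mathcal P$,

$$Z_p=\frac{p+m'a}{m'a_o}=1+\frac s{m'}+\frac1{m'}\sum_k\frac{r_k(p+m'a_e)\,s}{s^2+\nu_k}.$$

By Lemma 4, all coefficients in this expansion are nonnegative. Hence $\mathrm{Re}\,Z_p\ge1$ on $\mathrm{Re}\,s\ge0$, away from the poles. In particular, $p+m'a$ has no root in $\mathrm{Re}\,s>0$. By (13), $\theta_1\le l$ and $a_1\le m$,

$$Z_p(1)\le2+\frac{\theta_1+m'a_1}{m'}\le2(l+1).\tag{15}$$

On the imaginary axis, $p$ is real, so $\mathrm{Im}\big((p+m'a)\bar a\big)=p\,\mathrm{Im}\,\bar a$. This gives $|p||a_o|\le|p+m'a||a|$, that is, $|p|\le m'|a||Z_p|$.

Use this inequality for $p_0$ when $\omega\ge1$, and for $p_0,\dots,p_{J-1}$ when $\omega<1$. Since $|Z_{p_0}|\ge1$, we obtain

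$$M\le\frac{|a|\,|p_0+m'a|}{|a_o|}\,C(\omega),\qquad C(\omega)=\begin{cases}\max_h|Z_{p_h}(j\omega)|,&0\le\omega<1,\\1,&\omega\ge1.\end{cases}$$

Applying (4) to $a$, $p_0+m'a$ and $a_o$ yields

$$\sum_kc_k\le\frac{a_1+m'}2+\frac1\pi\int_0^1\ln C\,d\omega .\tag{16}$$

The last integral is bounded by Kolmogorov's argument for functions with positive real part [17, Ch. III]. The function $U=\mathrm{Re}\,Z_p^{1/2}$ is positive and harmonic in the right half-plane. It satisfies $U\ge|Z_p|^{1/2}/\sqrt2$, and $U(j\omega)$ is even in $\omega$. Poisson's inequality and (15) give

$$\int_0^1|Z_p(j\omega)|^{1/2}d\omega\le\sqrt2\int_{-\infty}^{\infty}\frac{U(j\omega)}{1+\omega^2}\,d\omega\le\sqrt2\,\pi\,U(1)\le2\pi\sqrt{l+1}.$$

By Jensen's inequality and $J\le l+1$,

$$\int_0^1\ln C\,d\omega\le2\ln\int_0^1\sum_h|Z_{p_h}|^{1/2}d\omega\le2\ln(2\pi)+3\ln(l+1).$$

Insert this in (16). The claim follows from $a_1\le m$, $\frac12+\frac2\pi\ln(2\pi)<2$ and $3<\pi$. ∎

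### E. Optimality Analysis

We return to a general $\bar\omega$.

**Theorem 2.** *Consider the observer (3) with a common filter on the network of Section II-A.*

1. *In the common band case,*
$$\Big(c_*l-\frac32\Big)\frac{\bar\omega}{\lambda_1}\le\mu^*\le(c_*l+1)\frac{\bar\omega}{\lambda_1},\qquad c_*=\frac2\pi\ln(1+\sqrt2).$$
*Moreover, $\mu^*\ge0.27\,\bar\omega/\lambda_1$ for $l\ge2$.*

2. *For arbitrary bands,*
$$\Big|\lambda_1\mu^*-\sum_{k=1}^lc_k\Big|\le\big(3+\ln(l+1)\big)\bar\omega .$$

*In both cases, the filter of Section III-B is admissible with every $\kappa>0$ and every $\mu$ above the stated upper bound.*

*Proof.* Scale to $\bar\omega=1$. In the common band case $n=1$. Lemmas 1 and 3 then give admissibility whenever $m>c_*(l-1)+\sqrt2$, and this number is less than $c_*l+1$. For $l\ge2$, Lemmas 2 and 5 give $m\ge0.27$ and

$$m\ge c_*(l-3)+0.27>c_*l-\tfrac32$$

for every admissible triple. For $l=1$ the lower bound is negative and holds trivially.

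For arbitrary bands,

$$\sqrt2\,n\le\sqrt2\big(1+\log_{16}(8l+8)\big)<3+\ln(l+1).$$

Lemmas 1 and 3 give the upper bound, and Lemmas 2 and 6 give the lower bound. ∎

Letting $\bar\omega\to\infty$ in part 1 shows that, for $l\ge2$, no fixed triple $(a,\mu,\kappa)$ serves all frequencies. This is in contrast with Theorem 1 and with the centralized estimator of [7].

**Remark 2.** The order $\ln l$ in part 2 cannot be reduced. Suppose that $\alpha_1>0$ and $\beta_k<\alpha_{k+1}$ for $k<l$. Choose $\nu_k\in(\beta_k^2,\alpha_{k+1}^2)$, and put $g(s)=s\prod_{k=1}^{l-1}(s^2+\nu_k)$. For $\varepsilon>0$, the polynomial $a=g+\varepsilon g'$ is Hurwitz, because $g$ has simple imaginary roots and $\mathrm{Re}\,(g'/g)>0$ in the right half-plane. On the axis,

$$\mathrm{Re}\,\frac pa=\frac{\varepsilon\,pg'}{\varepsilon^2g'^2+|g|^2}.$$

At $\pm j\sqrt{\nu_k}$, including $\nu_0=0$, both $p$ and $g'$ have sign $(-1)^k$. Thus $pg'>0$ near the roots of $g$, uniformly over $\mathcal P$. Elsewhere $pg'/|g|^2$ is bounded. So $m_0(a)=O(\varepsilon)$ and $\mu^*=0$.

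Now take $l$ such bands of width $\Delta=1/(4l)$ in $[\frac12,1]$. By (5) and $\ln t\ge1-1/t$,

$$c_k\ge\frac1\pi\int_0^{\alpha_k}\frac{\Delta}{\beta_k-\omega}\,d\omega\ge\frac{\ln(2l)}{4\pi l}.$$

Hence $\sum_kc_k-\lambda_1\mu^*\ge\frac1{4\pi}\ln(2l)$.

The observer of [1] also allows follower $i$ to use its own filter $a^{(i)}$. The Lyapunov function used there is $\tilde y^TH\tilde y+\xi^TP\xi+|\tilde\theta|^2/\kappa$ for a matrix $P>0$. Its derivative is a quadratic form in $(\tilde y,\xi)$. Suppose this form is nonpositive, and evaluate it on the steady-state response of $\xi$ to a sinusoidal $\tilde y$. By (8), we get

$$\mathrm{Re}\;v^*H\Big(\mathrm{diag}\Big(\frac{p(j\omega)}{a^{(i)}(j\omega)}\Big)+\mu H\Big)v\ge0\qquad\text{for all }v\in\mathbb C^N,\ \omega\in\mathbb R.\tag{17}$$

This positive realness condition already forces the lower bound.

**Theorem 3.** *In the common band case, suppose that filters $a^{(1)},\dots,a^{(N)}$ satisfy (17) for all $p\in\mathcal P$. Then $\mu\ge(c_*l-\frac32)\bar\omega/\lambda_1$.*

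*Proof.* We may assume $\bar\omega=1$ and $l\ge2$. Let $v$ be a real unit eigenvector of $H$ for $\lambda_1$, and put $Y=\sum_iv_i^2/a^{(i)}$. Then (17) gives $\mathrm{Re}\,(pY)\ge-m$ on the axis.

Take $b$ and $f$ from the proof of Lemma 5. By (14),

$$\mathrm{Re}\,(fY)\ge-m|b_o/b|^2=-m\,\mathrm{Re}\,(b_o/b).$$

Every stable strictly proper real rational function $R$ satisfies

$$\frac1\pi\int_{-\infty}^\infty\mathrm{Re}\,R(j\omega)\,d\omega=\lim_{s\to\infty}sR(s).$$

Applying this to $fY$ and $b_o/b$ gives $-b_1^2\ge-mb_1$. Hence $m\ge b_1>c_*l-\frac32$. ∎

## V. Numerical Example

The example of [1] has five followers, $\lambda_1=0.5188$, $l=2$ and $\bar\omega=1.5$. The condition given there requires $\mu>45.09$.

First normalize to $\bar\omega=1$, and take $a(s)=s^3+s^2+\frac34s+\frac18$. With $x=\omega^2$, the inequality $\mathrm{Re}\,(p/a)\ge-\frac65$ reads

$$\tfrac65\Big(x^3-\tfrac12x^2+\tfrac5{16}x+\tfrac1{64}\Big)+p(j\omega)\Big(\tfrac18-x\Big)\ge0 .$$

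The left side is affine in each $\omega_k^2$. It therefore suffices to test $p(j\omega)=x^2$, $x(x-1)$ and $(x-1)^2$. After multiplication by $160$, these give

$$32x^3-76x^2+60x+3,\qquad32x^3+84x^2+40x+3,\qquad32x^3+244x^2-140x+23 .$$

All three are positive for $x\ge0$, since $32x^2-76x+60$ and $244x^2-140x+23$ have negative discriminants. After rescaling, the filter $s^3+1.5s^2+1.6875s+0.421875$ is admissible for every $\mu>1.8/\lambda_1$.

In the other direction, $f=-s^2/2$ satisfies the hypothesis of Lemma 4, because $x/2\le\max\{x,|1-x|\}^2$. Thus $m\ge\bar\omega/\sqrt2$. Together, these bounds give

$$2.04\le\mu^*\le3.47 .$$

For ten tones below $1$ rad/s on the same network, Theorem 2 gives $7.9\le\mu^*\le12.8$, whereas (1) asks for more than $92378$.

## VI. Conclusions

With a common filter on an undirected follower graph, the observer of [1] needs a coupling gain of $\frac2\pi\ln(1+\sqrt2)\,\bar\omega/\lambda_1$ per unknown tone, up to a total error independent of the number of tones. For narrower bands, the cost is the Bode integral (5), with a total error logarithmic in $l$. A spectral factor filter attains the upper bounds.

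These results concern asymptotic convergence and do not optimize the transient. For individual filters, the lower bound has been proved only under the positive realness condition (17). Whether filters that violate (17) can achieve global convergence below that bound remains open.
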